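# Quasi-Polynomially Many Pause Tokens Collapse Constant-Precision Transformers to Exactly Four Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pause tokens are usually thought to widen a Transformer's computation without deepening it. We determine how far this holds in the constant-precision, logarithmic-width model of London and Kanade. With quasi-polynomially many pause tokens it fails: four causally masked layers compute everything that any constant number of layers can, namely the class $\mathsf{qAC}^0$. Three layers do not suffice. The simulation of a depth-$d$ circuit uses only $\log d+O(1)$ bits per number. It rests on a new depth reduction, in which the monomials of a probabilistic polynomial are ordered so that every partial sum lies between $0$ and $d$. With polynomially many pause tokens the opposite holds: the NOR tree of height $d$ needs exactly $d$ layers, however large the constant precision. We also prove matching bounds on the precision and on the quasi-polynomial exponent needed to remove layers. All results are unconditional.

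## 1 Introduction

Appending filler symbols to a Transformer's input gives it more positions at which to compute, and can improve its accuracy [12, 20]. London and Kanade [18] explained this through circuit complexity. They proved that constant-precision Transformers with polynomially many pause tokens compute exactly $\mathsf{AC}^0$, using two layers for each level of a circuit. They also studied quasi-polynomially many pause tokens.

On depth, they argued that pause tokens cannot stand in for sequential steps. Their Lemma 4.4 states that, with polynomially many pause tokens, any number of layers is strictly weaker than some larger number. The proof appeals to Håstad's depth hierarchy for circuits [13]. Since Håstad's bound is exponential, one would expect the lemma to extend to far more pause tokens. We show that it does not, and we sharpen it in the range where it holds.

1. **Quasi-polynomially many pause tokens replace all but four layers.** Four causally masked layers of logarithmic width compute all of $\mathsf{qAC}^0$. At polylogarithmic width three layers suffice, with or without a mask. Both numbers are optimal.

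2. **With polynomially many pause tokens, every layer counts.** For every $l$, an explicit function is computable with $l+1$ layers and not with $l$. This also repairs the proof of the lemma in [18], which uses a containment that we show to be false.

3. **The cost of removing layers is determined up to constants.** To evaluate a NOR tree of height $d$ in $l\ge4$ layers with $2^{(\log n)^c}$ pause tokens, it is necessary and sufficient that both $c$ and the number of representable values are of order $d/l$.

The constructions are uniform, and the lower bounds hold for non-uniform families. Section 2 covers earlier work and Section 3 fixes the model. Section 4 states the results with proof sketches, and Sections 5 and 6 discuss their scope. Complete proofs are in the appendices.

## 2 Related Work

**Transformers with pause tokens.** Polynomial padding yields exact characterisations by circuit classes [18, 19]. Svete et al. [24] showed that these are robust to changes in width and attention type. Their constant-depth classes take a union over all numbers of layers, so they do not say what a given number of layers computes. Our arithmetic and our method of addressing tokens come from Li et al. [17] and from [18].

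**Depth and precision.** Strict depth hierarchies are known for masked hard attention [28], for Transformers equivalent to C-RASP [27], and for narrow decoders [10]. These results do not cover polynomial padding. Chakrabarti, Pitassi and Alman [9] prove tradeoffs between precision and expressivity.

**Depth reduction for circuits.** Following Toda [25], Allender [1] simulated $\mathsf{AC}^0$ by depth-three threshold circuits of quasi-polynomial size. Related simulations use probabilistic polynomials over the integers [2, 4], built by random subsampling [26]. Braverman [6] used the fact that a small circuit can detect when such a polynomial fails. We borrow both subsampling and failure detection. These simulations, however, need a gate that counts quasi-polynomially many terms, and a constant-precision Transformer cannot even compute majority. Our contribution is to make a counter of constant range suffice.

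**Bounded counters.** Bracket languages of bounded nesting depth reach arbitrarily high levels of the dot-depth hierarchy [7], and constant-width planar mazes capture the levels of $\mathsf{AC}^0$ [3]. Both results suggest trading states for alternations. An attention accumulator is much weaker than a maze, since it can only add and clamp. By Lemma C.2, a single accumulator over short conjunctions cannot evaluate even a tree of height two.

## 3 Preliminaries

### 3.1 Boolean Circuits

Logarithms are to base two, and *quasi-polynomial* means $2^{(\log n)^{O(1)}}$. The class $\mathsf{qAC}^0$ is defined like $\mathsf{AC}^0$ but with quasi-polynomial size. Uniformity means logspace uniformity at polynomial size, and polylogspace uniformity at quasi-polynomial size.

A circuit of AND, OR and NOT gates can be rewritten with NOR gates alone, at most doubling its depth and increasing its size polynomially.

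**Definition 3.1 (NOR trees).** Let $m=\lfloor n^{1/d}\rfloor$. The function $\mathsf{Tree}_d$ evaluates the complete $m$-ary tree of NOR gates of height $d$ on the first $m^d$ input bits.

By De Morgan's laws this is an alternating AND/OR tree. We use two classical lower bounds.

- **Håstad [13].** For fixed $d\ge3$, circuits of depth $d-1$ for $\mathsf{Tree}_d$ have size $2^{n^{\Omega(1)}}$.
- **Smolensky [23].** For a fixed odd prime $q$ and fixed $\Delta$, depth-$\Delta$ circuits with AND, OR, NOT and $\mathrm{MOD}_q$ gates need size $2^{\Omega(r^{1/(2\Delta)})}$ to compute the parity of $r$ bits.

### 3.2 Transformer Definition

We use the model of [18]. At precision $p$, numbers lie in
$$\mathbb F_p=\{k2^{-p}:k\in\mathbb Z,\ |k|\le4^p-1\},$$
whose largest element is $B=2^p-2^{-p}$. The map $[\cdot]_p$ rounds to the nearest element, so overflow saturates at $\pm B$. Sums are evaluated from left to right and rounded after each addition.

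The sequence has $N$ tokens: $n$ input bits followed by pause tokens. The initial state of a token lies in $\mathbb F_p^w$, where $w$ is the width. It consists of the token's bit ($0$ for a pause token) and a positional encoding. Given states $\mathbf x_j$, a head computes
$$e_{ij}=[\exp(\mathbf x_i^\top W^{QK}\mathbf x_j)]_p,\qquad Z_i=\sum_j e_{ij},\qquad \mathbf o_i=\sum_j\big[[e_{ij}/Z_i]_p\,(W^V\mathbf x_j)\big]_p .$$
The index $j$ runs over $j\le i$ under causal masking, and over all tokens otherwise. Division by zero returns an arbitrary fixed value.

A layer has a constant number of heads, followed by a ReLU network of constant depth and width $O(w)$. Both parts have residual connections. The answer is read from the last token.

The class $\mathsf{TF}_l[1,L,P]$ allows at most $l$ layers, constant precision, width $O(\log n)$ and polynomially many pause tokens. Replacing $P$ by $Q$ allows quasi-polynomially many, and replacing $L$ by $PL$ allows polylogarithmic width. Omitting $l$ takes the union over all constants $l$. Masking is causal unless stated otherwise.

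As in [18], **the constant $p$ may depend on the language**.

### 3.3 Saturating Counters

**Definition 3.2 (Counters).** A *$K$-counter* with integer increments $a_1,\dots,a_M\in[-K,K]$ computes
$$s_0=0,\qquad s_j=\min\{K,\max\{0,s_{j-1}+a_j\}\}.$$
A *counter gate* is a $K$-counter whose increments, called *terms*, have the form $\pm1$ or $\pm y$ for a Boolean input $y$. It outputs $\mathbb I[s_M\ge1]$.

A *counter formula* of height $0$ is a variable. One of height $h+1$ is a counter gate whose inputs are formulas of height $h$. Its size is its total number of terms.

OR is the counter gate $(+y_1,\dots,+y_r)$. For $K\ge2$, AND is the gate $(+1,+y_1,-1,\dots,+y_r,-1)$.

**Lemma 3.3.** *Let $K=2(4^p-1)$. In any layer, the new state of token $i$ is a function of its old state and the final values of $O(w)$ $K$-counters. Each counter has one constant increment, followed by one increment for each visible token $j$. The latter depends only on the old states of $i$ and $j$.*

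*Proof.* The map $y\mapsto2^p(y+B)$ identifies $\mathbb F_p$ with $\{0,\dots,K\}$. It turns an iterated sum into a counter whose first increment is $K/2$. For each head, take one counter for $Z_i$. Take one more for each coordinate of $\mathbf o_i$ and each of the constantly many possible values of $Z_i$. ∎

## 4 Depth of Transformers with pause tokens

### 4.1 Quasi-polynomially many pause tokens

We begin with a statement about circuits alone.

**Theorem 4.1.** *Let $f$ have a NOR circuit of depth $d\ge1$ with $S$ vertices, and let $K\ge d+1$. Then $f$ is an OR of $K$-counter gates whose inputs are ANDs of variables. The ANDs have fan-in $O(\log S)^{2d}$, and the formula has size $K\cdot2^{O(\log S)^{2d+1}}$.*

The proof, in Appendix A, has two main steps.

**Keeping partial sums small.** We write each gate as a signed sum of simpler Boolean functions whose nonzero terms alternate in sign. Inclusion–exclusion has this property when subsets are listed in Gray code order. The property survives multiplication if one factor is traversed forwards or backwards according to the signs of the other. Products therefore cost no range, and each level of the circuit costs one unit.

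**Erasing failed attempts.** To keep the size quasi-polynomial we truncate inclusion–exclusion, guided by a hash function. A bad hash function can leave an arbitrary value in the counter. We append tests for failure in reverse order of dependence. The test for the earliest failure is then evaluated correctly and drives the counter to zero, and no later test can undo this. The error becomes one-sided, so an OR over all hash functions gives $f$.

An attention layer can evaluate one level of counter gates (Appendix B). This gives the collapse.

**Theorem 4.2.** *Both uniformly and non-uniformly,*
$$\mathsf{TF}_4[1,L,Q]=\mathsf{TF}[1,L,Q]=\mathsf{qAC}^0 .$$
*With or without masking, $\mathsf{TF}_3[1,PL,Q]=\mathsf{TF}[1,PL,Q]=\mathsf{qAC}^0$. For NOR circuits of depth $d$, any precision $p\ge2$ with $2(4^p-1)\ge d+1$ suffices.*

### 4.2 Exact lower bounds on the number of layers

The next result shows that neither layer count can be lowered, and that no collapse occurs at polynomial size.

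**Theorem 4.3.** *For every $d\ge1$, the least number of layers with which a constant-precision Transformer computes $\mathsf{Tree}_d$ is as follows.*

| Pause tokens | Width | Mask | Layers |
|---|---|---|---|
| polynomial | logarithmic or polylogarithmic | either | $d$ |
| quasi-polynomial | logarithmic | none | $d$ |
| quasi-polynomial | logarithmic | causal | $\min(d,4)$ |
| quasi-polynomial | polylogarithmic | either | $\min(d,3)$ |

For the lower bounds, we show that a counter over shallow decision trees can be made constant by fixing a few variables. This yields a switching lemma that removes a whole Transformer layer, at any constant precision, while removing one level of the tree. With polynomially many tokens, the resulting decision trees have constant depth and the step can be repeated. With quasi-polynomially many, the argument stops exactly where Theorem 4.2 says it must. Details are in Appendix C.

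**Corollary 4.4.** *Uniformly and non-uniformly, $\mathsf{TF}_l[1,L,P]\subsetneq\mathsf{TF}_{l+1}[1,L,P]$ for every $l\ge1$.*

The weaker separation in [18] is derived from a containment $\mathsf{TF}_l[1,L,P]\subseteq\mathsf{AC}^0_{l'}$, where $l'$ is a fixed circuit depth. Such a containment holds for each fixed precision. It fails for the class as defined, which is a union over precisions.

**Corollary 4.5.** *There is no $l'$ with $\mathsf{TF}_4[1,L,P]\subseteq\mathsf{AC}^0_{l'}$.*

*Proof.* Apply $\mathsf{Tree}_{l'+2}$ to the first $n'=2^{\lceil\log\log n\rceil^2}$ bits. By Theorem 4.1 and Lemma B.1, four layers compute this function with $2^{(\log\log n)^{O(1)}}$ pause tokens, and the construction runs in logarithmic space. By Håstad's bound, circuits of depth $l'$ need size $2^{(n')^{\Omega(1)}}$, which is superpolynomial in $n$. ∎

### 4.3 The cost of removing layers

The collapse spends both precision and pause tokens. Intermediate numbers of layers need proportionally less range and a proportionally smaller exponent.

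**Theorem 4.6.** *Fix $4\le l\le d$. The constants implied in $O(d/l)$ and $\Omega(d/l)$ below are absolute.*

1. *$\mathsf{Tree}_d$ has causal Transformers with at most $l$ layers, logarithmic width, $4^p=O(d/l)$, and $2^{(\log n)^{O(d/l)}}$ pause tokens for large $n$.*
2. *Suppose $l$-layer Transformers of precision $p$, masked or not, compute $\mathsf{Tree}_d$ with width $O((\log n)^c)$ and at most $2^{(\log n)^c}$ pause tokens, where $c\ge1$. Then $4^p=\Omega(d/l)$ and $c=\Omega(d/l)$.*

The lower bounds come from two simulations of a $K$-counter. One uses ordinary circuits of depth $O(K)$. The other uses modular gates and has depth independent of $K$. See Appendix D.

## 5 Discussion

**What one layer can do.** Because attention sums run in parallel across tokens, it is natural to regard a layer as a few levels of gates. Our results show that the number of levels depends on the padding budget. With polynomial padding, each layer evaluates exactly one level of a NOR tree. With quasi-polynomial padding, each additional bit of the number format doubles the height that four layers can handle, up to an overall constant factor.

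**The role of causal masking.** At logarithmic width there are only polynomially many positional encodings, so most of a quasi-polynomial set of pause tokens have no address of their own. A causal token can still read the counter that ends immediately before it. The second and third rows of Theorem 4.3 show that this saves an unbounded number of layers.

## 6 Future directions and limitations

**Between polynomial and quasi-polynomial.** For $d\ge5$, computing $\mathsf{Tree}_d$ in $d-1$ layers takes superpolynomially many pause tokens, and $2^{(\log n)^{O(1)}}$ suffice. We do not know whether $n^{\log\log n}$ suffice.

**Arithmetic.** Our results concern left-to-right saturating summation at constant precision. They leave open whether the layer hierarchy is strict at logarithmic precision with polynomial padding.

**Practical scale.** The constructions need very long sequences and carefully chosen positional encodings. They mark the limits of lower bounds in this model, and we make no claim that training finds them.

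## A Depth reduction with bounded counters

### A.1 Walks

A *$0$-walk* is a monomial in the input variables, possibly the constant $1$. It is *valid* at every input.

A *$(k+1)$-walk* is a list $F=((\sigma_1,F_1),\dots,(\sigma_r,F_r))$ of signs $\sigma_i=\pm1$ and $k$-walks $F_i$, its *entries*. Its value is $F(x)=\sum_i\sigma_iF_i(x)$. It is *valid at $x$* if every entry is valid at $x$ and every partial sum $\sum_{i\le j}\sigma_iF_i(x)$ lies in $\{0,1\}$.

A valid walk has value $0$ or $1$. The *length* of a walk is its total number of monomials, and its *degree* is their largest degree. Replacing $F$ by $((+1,F))$ *lifts* it by one level and preserves value, validity, length and degree.

To *reverse* a signed list is to write it backwards and flip every sign. If the list has partial sums $g_0=0,g_1,\dots,g_r$, then its reversal has partial sums $g_j-g_r$ for $j=r,\dots,0$.

Define $\mathrm{flat}(F)$, a list of signed monomials, as follows. For a $1$-walk it is $F$ itself. At higher levels, concatenate the lists $\mathrm{flat}(F_i)$, reversing those with $\sigma_i=-1$.

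**Lemma A.1.** *If $k\ge1$ and a $k$-walk $F$ is valid at $x$, then $\mathrm{flat}(F)$ sums to $F(x)$ and all its partial sums lie in $[0,k]$.*

*Proof.* For $k=1$ this is the definition. For $k>1$, let $f_i$ be the partial sums of $F$. Inside the $i$th piece, the running sum is $f_{i-1}+g$ if $\sigma_i=+1$ and $f_i+g$ if $\sigma_i=-1$, where $g$ is a partial sum of $\mathrm{flat}(F_i)$. The first summand lies in $\{0,1\}$, and $g\in[0,k-1]$ by induction. ∎

We next define the product $F\otimes G$ of two $k$-walks. For $k=0$, multiply the monomials. For $k\ge1$, write $G=((\tau_j,G_j))_j$. The product has one piece for each entry of $F$, in order. The $i$th piece is the list $((\tau_j,F_i\otimes G_j))_j$, reversed if $\sigma_i=-1$. Values and lengths multiply, and degrees at most add.

**Lemma A.2.** *The walk $F\otimes G$ is valid at $x$ in each of the following cases.*

*(a) Both $F$ and $G$ are valid at $x$.*

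*(b) The level is $k\ge1$, the entries of $F$ are valid at $x$, and $G$ is valid at $x$ with $G(x)=0$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. In both cases the entries $F_i\otimes G_j$ are valid, by (a) at level $k-1$.

Let $f_i$ and $g_j$ be the partial sums of $F$ and $G$. After piece $i$ the running sum is $f_iG(x)$, which lies in $\{0,1\}$. If $F_i(x)=0$, the sum does not change within the piece. If $F_i(x)=1$, every running sum within the piece has the form
$$\min(f_{i-1},f_i)\,G(x)+g_j .$$
In case (a) the minimum is $0$, and in case (b) we have $G(x)=0$. Either way the sum is $g_j\in\{0,1\}$. ∎

Part (b) allows $F$ to have arbitrary partial sums. This is what makes truncation possible.

### A.2 Inclusion–exclusion and hashing

Let $G_i$ be $k$-walks indexed by a finite set $I$ of integers. For $U\subseteq I$, let $G_U$ be the product of the $G_i$ with $i\in U$, taken in a fixed order. Let $G_\emptyset$ be the constant $1$ lifted to level $k$.

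Order sets as follows. The set $U$ precedes $U'$ if $|\{u\in U:u\ge i\}|$ is even, where $i$ is the largest element of their symmetric difference. This is the reflected Gray code order [16]. For a parameter $D$, let $E_I$ be the $(k+1)$-walk that lists $((-1)^{|U|},G_U)$ in this order, over all $U\subseteq I$ with $|U|\le D$.

**Lemma A.3.** *Suppose every $G_i$ is valid at $x$, and let $W=\{i\in I:G_i(x)=1\}$. Then the entries of $E_I$ are valid at $x$. If also $|W|\le D$, then $E_I$ is valid at $x$ and has value $\mathbb I[W=\emptyset]$.*

*Proof.* The entries are valid by Lemma A.2(a). If $|W|\le D$, the nonzero entries are indexed by exactly the subsets of $W$.

When $W$ is nonempty, the order first lists the subsets without $\max W$. It then lists the same subsets backwards with $\max W$ added. By induction the list starts at $\emptyset$, and consecutive sets differ in one element. The nonzero terms are therefore $+1,-1,+1,\dots$, and there are $2^{|W|}$ of them. ∎

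Put $r=\lceil\log S\rceil$, $\kappa=2r+4$ and $D=32\kappa$. Identify $\mathrm{GF}(2^r)$ with $\{0,\dots,2^r-1\}$, and number the vertices of the circuit by elements of this set.

A *seed* is a polynomial $\eta$ of degree less than $\kappa$ over $\mathrm{GF}(2^r)$. It defines nested sets $H_j=\{i:\eta(i)<2^j\}$ for $0\le j\le r$. Put $H_{-1}=\emptyset$. A set $W$ *overflows at $j$* if $W\cap H_{j-1}=\emptyset$ and $|W\cap H_j|>D$.

**Lemma A.4.** *For any $S$ sets of vertices, there is a seed for which none of them overflows.*

*Proof.* A set with $|W|\le D$ cannot overflow. Otherwise choose $j$ so that $\mu=|W|2^{j-r}$ lies in $[8\kappa,16\kappa)$.

For a random seed, $X=|W\cap H_j|$ is a sum of $\kappa$-wise independent indicators with mean $\mu$. For such sums and even $\kappa\ge4$, Bellare and Rompel [5] prove
$$\Pr[|X-\mu|\ge A]\le8\big((\kappa\mu+\kappa^2)/A^2\big)^{\kappa/2}.$$
With $A=\mu$, the bound is at most $8\cdot2^{-\kappa}<1/S$. Outside this event we have $1\le X\le D$. Since the sets $H_j$ are nested, $W$ then overflows nowhere. A union bound finishes the proof. ∎

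### A.3 Proof of Theorem 4.1

**Walks and flags.** Fix a seed. The height of a vertex is the length of the longest path to it from an input. We assign a $k$-walk $G_g$ to each vertex $g$ of height $k$. An input receives its own variable.

For a gate $g$ of height $k$, let $I$ be its set of children, and lift their walks to level $k-1$. Let $P_{g,-1}$ be the constant $1$ at level $k$, and put
$$P_{g,j}=E_{I\cap H_j}\otimes P_{g,j-1}\quad(0\le j\le r),\qquad G_g=P_{g,r}.$$
For each $j$ and each $U\subseteq I\cap H_j$ of size $D+1$, define the *flag*
$$\Phi_{g,j,U}=((+1,G_U))\otimes P_{g,j-1}.$$
The pair $(g,j)$ and its flags have *rank* $(k,j)$. Ranks are ordered lexicographically.

Fix an input $x$, and let $W_g$ be the set of children of $g$ whose true value is $1$. Say that $(g,j)$ *fails* if $W_g$ overflows at $j$.

**Claim.** *Suppose no pair of rank smaller than that of $(g,j)$ fails. Then:*

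1. *every flag of $(g,j)$ is valid, and some flag of $(g,j)$ has value $1$ exactly when $(g,j)$ fails;*
2. *if $(g,j)$ does not fail, then $P_{g,j}$ is valid and has value $\mathbb I[W_g\cap H_j=\emptyset]$.*

We use induction on rank. The set $H_r$ contains every vertex, so statement 2 at lower heights shows that the walks of the children of $g$ are valid and have their true values. Likewise $P_{g,j-1}$ is valid with value $\mathbb I[W_g\cap H_{j-1}=\emptyset]$.

By Lemma A.2(a), the flag $\Phi_{g,j,U}$ is valid. Its value is $\mathbb I[U\subseteq W_g]\cdot\mathbb I[W_g\cap H_{j-1}=\emptyset]$. This proves statement 1.

For statement 2, if $P_{g,j-1}(x)=0$, apply Lemma A.2(b). Otherwise the absence of failure gives $|W_g\cap H_j|\le D$, and Lemmas A.3 and A.2(a) apply. This proves the claim.

**The counter gate.** The gate for our seed begins with $\mathrm{flat}(G_{\mathrm{out}})$, where $\mathrm{out}$ is the output vertex. It continues with the flags in *decreasing* order of rank. Each flag $\Phi$ contributes $K$ consecutive copies of the reversal of $\mathrm{flat}(\Phi)$.

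Suppose first that no pair fails. By the claim, $G_{\mathrm{out}}$ is valid with value $f(x)$, and every flag is valid with value $0$. By Lemma A.1, all partial sums lie in $[0,d+1]$. No clamping occurs, and the final value is $f(x)$.

Suppose next that some pair fails. Consider any valid flag, with value $v$ and flattened partial sums $g_0=0,\dots,g_M=v$. These are all nonnegative. Run the reversal from a counter state $s$. When it reaches the position corresponding to $g_i$, the state is at most
$$\max(s-v,0)+g_i .$$
Indeed, this holds for $i=M$. Each step changes the unclamped state and the bound by the same amount. Clamping at $K$ only lowers the state, and clamping at $0$ respects the bound because the bound is nonnegative. So one copy of a valid flag takes $s$ to at most $\max(s-v,0)$.

Now take a failing pair of least rank. By the claim, one of its flags is valid with value $1$. Its $K$ copies bring the counter to $0$, whatever happened earlier. Every later flag has equal or smaller rank, so it is valid and returns the counter to $0$.

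Thus the gate outputs $f(x)$ if no pair fails, and $0$ otherwise. By Lemma A.4, every $x$ has a seed with no failure. So $f$ is the OR of these gates over all seeds.

**Size.** Let $a=D(r+1)+1=O(\log^2S)$. Let $\Lambda_k$ be the largest length of a walk or flag of height at most $k$, so $\Lambda_0=1$. At height $k$, each $E_{I\cap H_j}$ has length at most $(2S\Lambda_{k-1})^D$. Hence $\Lambda_k\le(2S\Lambda_{k-1})^a$, which gives
$$\log\Lambda_d\le2a^d\log(2S).$$
Degrees are at most $a^d$. There are $2^{O(\log^2S)}$ seeds and $2^{O(\log^2S)}$ flags per seed. The stated bounds follow. ∎

**Uniformity.** For constant $d$ and quasi-polynomial $S$, each walk is obtained from the circuit by a composition, of polylogarithmic depth, of list operations. These are lifting, multiplying, reversing, and enumerating small subsets in a given order. Every index and every subset has a polylogarithmic description, so each operation needs polylogarithmic space. Recomputing intermediate lists on demand keeps the total space polylogarithmic.

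## B Transformer constructions

Throughout this appendix, $p\ge2$ and $K=2(4^p-1)$. We use two gadgets adapted from [17, 18].

**Selecting by label.** Positional encodings give each token a binary key label $\alpha$ and query label $\beta$ for each layer. Use the key $(\alpha,\mathbf 1-\alpha)$ and the query $-B(\mathbf 1-\beta,\beta)$. Every coordinate product is $0$ or $-B$. So the score is $0$ for equal labels and $-B$ otherwise.

Since $[e^{-B}]_p=0$, only matching tokens receive weight. If there are $a\ge1$ of them, each has weight $[1/\min(a,B)]_p\ge2^{-p}$. This weight is $1$ when $a=1$, and exactly $2^{-p}$ when $a\ge2^p$.

**Thresholding.** For $y\ge0$ in $\mathbb F_p$,
$$\mathbb I[y>0]=\big[B\,(y-\mathrm{ReLU}(y-2^{-p}))\big]_p,$$
because $[B2^{-p}]_p=1$. Any function from constantly many bits to $\{-1,0,1\}$ also has a constant-size ReLU network, built from $1-u$, $\mathrm{ReLU}(u+v-1)$ and a final subtraction.

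Each layer writes its attention output to a fresh coordinate, so residual connections do not interfere.

**Lemma B.1.** *A $K$-counter formula of constant height $h\ge1$ and size $M$ is computed by a causal Transformer with $h+1$ layers, width $O(\log n)$ and $O(KM)$ pause tokens.*

*Proof.* Lay out a gate of height $k$ recursively. First write $K$ *reset tokens* with label $k$. Then go through its terms in order. For a constant term, write one token with label $k$. For a term $\pm y$, write the layout of $y$ (empty if $y$ is a variable), followed by one token with label $k$. After the root, write a token with label $h+1$ for the term $+(\text{root})$. Input tokens have label $0$.

The positional encoding of a token records its label, its sign, whether it is constant, and the index of its variable if it has one.

We maintain that after layer $k$, each token with label $k$ stores the value of its term. Reset tokens store $-1$. Constant terms ignore the attention output. In layer $1$, a token for $\pm x_j$ selects input position $j$ and applies its sign.

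In layer $k+1$, all tokens select label $k$ and sum the stored values. Consider the token for a term $\pm y$, where $y$ has height $k$. The sequence of selected tokens visible to it ends with the $K$ resets of $y$, followed by the terms of $y$.

At least $K\ge2^p$ tokens are selected, so each has weight $2^{-p}$. The resets bring the accumulator to $-B$ from any value. The terms then bring it to $o=-B+2^{-p}s$, where $s$ is the final value of the counter of $y$. The feedforward network thresholds $[o+B]_p$ to obtain $y$, and applies the sign.

After layer $h+1$, the last token holds the answer. ∎

**Lemma B.2.** *Suppose in addition that $h\ge2$ and that the gates of height one are ANDs of at most $\Delta$ variables. Then $h$ layers of width $O(\Delta^2\log^2n+\log(KM))$ suffice, with or without masking.*

*Proof.* Use the same layout without the tokens of label $1$, treating empty ANDs as constants. We evaluate the ANDs in the first layer with a Kautz–Singleton code [15].

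Choose a prime $q>\Delta\log n$ with $q=O(\Delta\log n)$. Let $A_j\subseteq\mathrm{GF}(q)^2$ be the graph of the polynomial whose coefficients are the binary digits of $j$. Two distinct graphs share at most $\log n$ points. So for $|U|\le\Delta$, we have $A_j\subseteq\bigcup_{i\in U}A_i$ exactly when $j\in U$.

Give input token $j$ the indicator vector of $A_j$ as its key, and $1-x_j$ as its value. The token for a term $\pm\bigwedge_{i\in U}x_i$ has a query that is $0$ on $\bigcup_{i\in U}A_i$ and $-B$ elsewhere. One extra coordinate, with key $1$ at pause tokens and query $-B$, excludes the pause tokens. Exactly the positions in $U$ are selected. The attention output is zero if the AND is true, and positive otherwise.

In later layers, the key label of a token identifies the gate it belongs to. The token for $\pm y$ selects the resets and terms of $y$, and proceeds as in Lemma B.1. All selected tokens precede it, so the mask is irrelevant. ∎

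**Lemma B.3.** *With or without masking, $\mathsf{Tree}_d$ has logspace-uniform Transformers with $d$ layers, width $O(\log n)$ and $O(n)$ pause tokens.*

*Proof.* Use one pause token per gate, in order of height. Each vertex has its parent as key label and itself as query label. In layer $k$, a gate of height $k$ receives a positive sum exactly when some child has value $1$. It stores the negation of this test. ∎

**Proof of Theorem 4.2.** Theorem 4.1 turns a $\mathsf{qAC}^0$ circuit into a counter formula of height three and quasi-polynomial size, with polylogarithmic bottom fan-in. Lemmas B.1 and B.2 give the two Transformers. Their layouts come from a traversal of the formula, which preserves polylogspace uniformity. The reverse containments follow from Lemma D.1(a). ∎

## C Lower bounds on the number of layers

### C.1 Counters have small certificates

The first lemma is a form of the duality between reflecting and absorbing barriers [22].

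**Lemma C.1.** *For a $K$-counter and an integer $v\in[1,K]$, put $u_j=v-\sum_{i>j}a_i$ for $0\le j\le M$. Then $s_M\ge v$ if and only if some $u_j$ lies outside $[1,K]$ and the largest such $j$ has $u_j\le0$.*

*Proof.* We have $u_M=v$. Whenever $u_j\in[1,K]$, the condition $s_j\ge u_j$ is equivalent to $s_{j-1}+a_j\ge u_j$, that is, to $s_{j-1}\ge u_{j-1}$. Continue backwards. The condition is true on reaching $u_j\le0$ and false on reaching $u_j>K$. If neither happens, it is false because $s_0=0$. ∎

A *certificate* is a partial assignment that makes a function constant. We use the theorem of Nisan and Smolensky (see [8]): a Boolean function of real degree $k$ has a decision tree of depth at most $2k^4$.

**Lemma C.2.** *If every increment of a $K$-counter has a decision tree of depth $t$, then its final value has a certificate of size at most $C(t)=K\big(t+2(Kt)^4\big)$. The same holds after any restriction.*

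*Proof.* Restrictions preserve the hypothesis. So it suffices to make $\mathbb I[s_M\ge v]$ constant by fixing $t+2(Kt)^4$ variables, and to repeat this for $v=1,\dots,K$.

If no $u_j$ leaves $[1,K]$ on any input, the indicator is already constant. Otherwise let $j<M$ be the largest index for which some input $y$ has $u_j(y)\notin[1,K]$.

Then $u_{j+1}$ is a polynomial of degree at most $t$ that takes values in $\{1,\dots,K\}$ on *every* input. By interpolation, $\mathbb I[u_{j+1}=u_{j+1}(y)]$ has degree at most $Kt$. It therefore has a decision tree of depth at most $2(Kt)^4$.

Fix, as in $y$, the variables that this tree and the tree for $a_{j+1}$ read on $y$. Now $u_j$ is constant and outside $[1,K]$, while every later $u_{j'}$ lies inside. By Lemma C.1 the indicator is constant. ∎

The bound does not depend on the number of increments.

### C.2 A switching lemma

The argument is in the style of [11, 21], with block projections as in [14]. Partition the variables into blocks. A *$\theta$-projection* makes each block *live* independently with probability $\theta$. All variables of a live block are replaced by $\neg z$, where $z$ is a new variable for that block. All other variables receive independent uniform bits.

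**Lemma C.3.** *Consider $R$ $K$-counters whose increments have decision trees of depth $t$, and let $C=C(t)$. After a $\theta$-projection, a single decision tree of depth less than $r$ computes all their final values, except with probability at most $(2\theta RC2^C)^r$.*

*Proof.* Maintain a partial assignment $\pi$ to the old variables, initially empty. While some counter is not constant under $\pi$, perform the following step.

1. Take the first such counter, and a canonical certificate for it on at most $C$ unassigned variables.
2. Reveal, one at a time, whether the blocks of these variables are live. On meeting a live block, query its new variable, assign the whole block in $\pi$, and end the step.
3. If no live block is met, reveal the bits given to the certificate's variables and add them to $\pi$.

Each step assigns at least one variable. For a fixed projection, the procedure is therefore a decision tree for all $R$ values.

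Fix in advance the answers to the first $r$ queries, and let the projection be random. Blocks known to be live are fully assigned. So, given any history, a step makes a query with probability at most $C\theta$. If it makes no query, the revealed bits match the certificate with probability at least $2^{-C}$, and one more counter becomes constant.

From any history, the expected number of steps until the next query or termination is thus at most $R2^C$. The probability of another query is then at most $\theta RC2^C$, and that of $r$ queries is at most $(\theta RC2^C)^r$. Take a union bound over the $2^r$ sequences of answers. ∎

### C.3 Proof of Theorem 4.3

The upper bounds follow from Lemma B.3 and Theorem 4.2. For the lower bounds, suppose that $l\ge1$ layers compute $\mathsf{Tree}_d$, where $l$ is smaller than the relevant table entry. In particular $l<d$. Let $n$ be large, and put $\theta=m^{-1/2}$.

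For $h=0,\dots,l-1$, we substitute constants and literals for the input bits so that two conditions hold.

- $\mathsf{Tree}_d$ becomes a read-once NOR tree of height $d-h$. Its bottom gates have fan-in at least $\sqrt m/2$, and its other gates have fan-in $m$.
- The state of every token after layer $h$ has a decision tree of depth $t_h$. Here $t_h=O(1)$ for $h<l-1$, and $t_{l-1}$ is polylogarithmic.

For $h=0$, take $t_0=1$.

**One round.** Suppose $h<l-1$. Apply a $\theta$-projection whose blocks are the inputs of the bottom gates.

A live gate becomes its new variable. Any other bottom gate becomes $0$, and so can be deleted, except with probability at most $2^{-\sqrt m/2}$. By the Chernoff bound, each parent keeps at least $\sqrt m/2$ live children, except with probability at most $e^{-\sqrt m/8}$. There are at most $n$ gates, so the first condition holds with probability $1-o(1)$.

By Lemma 3.3, each token in layer $h+1$ has a family of $O(w)$ counters, whose increments have depth at most $2t_h=O(1)$. Since $w$ is polylogarithmic, Lemma C.3 fails for a given family with probability at most $m^{-r/4}$.

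If there are $\Gamma$ distinct families, take $r=\lceil4\log(4\Gamma)/\log m\rceil$. Then some projection satisfies both conditions, with $t_{h+1}=t_h+r$. This depth is constant if $\Gamma$ is polynomial, and polylogarithmic if $\Gamma$ is quasi-polynomial.

**Counting families.** It remains to check that polynomially many families suffice in every round but the last.

- *Polynomially many pause tokens.* Here $\Gamma\le N$.
- *Logarithmic width, no mask.* Pause tokens with equal encodings have equal states in every layer. So $\Gamma\le n+2^{O(w)}$, which is polynomial.
- *Logarithmic width, causal mask.* Here $l\le3$, so only the first round needs checking. Truncate the first-layer counters of each pause token after the $n$ input positions. The truncated family depends only on that token's encoding, and the omitted increments do not depend on the input. It therefore suffices to treat $2^{O(w)}$ truncated families and the $n$ families of the input tokens.
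- *Polylogarithmic width, quasi-polynomially many pause tokens.* Here $l\le2$, so there is at most one round.

**The last layer.** Fix a path in the decision tree for the last token's state after layer $l-1$. Then apply Lemma C.2 in turn to its $O(w)$ counters in layer $l$. This makes the output constant while fixing only
$$t_{l-1}+O(w)\,C(2t_{l-1})=(\log n)^{O(1)}$$
variables.

The remaining NOR tree has height at least two. If its root is forced to $0$, then some child of the root is forced to $1$, because the children use disjoint variables. So whichever value the root takes, some gate is forced to $1$. Every child of that gate is forced to $0$, and hence contains a fixed variable. At least $\sqrt m/2=n^{\Omega(1)}$ variables are therefore fixed, a contradiction. ∎

## D Precision and the number of pause tokens

**Lemma D.1.** *An $l$-layer Transformer with constant precision $p$, width $w$ and $N$ tokens has circuits of size $(N2^w)^{O(1)}$ of both of the following kinds.*

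*(a) Depth $O(l4^p)$, with AND, OR and NOT gates.*

*(b) Depth $O(l)$, with additional $\mathrm{MOD}_q$ gates for an odd prime $q$ depending only on $p$.*

*The constants in the depth bounds are absolute. For polylogarithmic $w$ and quasi-polynomial $N$, the constructions preserve polylogspace uniformity.*

*Proof.* By Lemma 3.3, a layer consists of counters and functions of $O(w)$ bits. Write the latter in disjunctive normal form. In the uniform case, their truth tables can be generated from the weights in polylogarithmic space. It remains to simulate a $K$-counter.

(a) Split each increment into $K$ steps from $\{-1,0,1\}$, with no two of opposite sign. This does not change the result. Let $s^k_j$ be the trajectory on these steps when the ceiling is $k$, so that $s^0_j=0$. Call a step *blocked* if it is nonzero and leaves $s^k$ unchanged. Then
$$s^{k+1}_j=s^k_j+\mathbb I[\text{the last blocked step of }s^k\text{ up to time }j\text{ exists and is upward}].$$
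To see this, suppose inductively that the difference $s^{k+1}-s^k$ lies in $\{0,1\}$. A blocked upward step makes it $1$, and a blocked downward step makes it $0$. Any other step moves both trajectories equally.

The formula computes $s^{k+1}$ from $s^k$ in constant depth and polynomial size. Apply it $K$ times.

(b) Take a prime $q\ge3K$. In Lemma C.1, scanning backwards, the first $u_j$ to leave $[1,K]$ lies in $[1-K,2K]$. These $3K$ integers are distinct modulo $q$. Hence $s_M\ge v$ exactly when there is a $j$ such that

- $u_j$ is congruent to an element of $[1-K,0]$, and
- every $u_{j'}$ with $j'>j$ is congruent to an element of $[1,K]$.

Each congruence is tested by a $\mathrm{MOD}_q$ gate on unary encodings of the residues of the increments. The depth is an absolute constant. ∎

**Proof of Theorem 4.6.** For part 1, put $r=\lfloor(l-1)/3\rfloor\ge l/6$. Cut the tree into $r$ bands, each of height at most $d'=\lceil d/r\rceil\le7d/l$. Choose the least $p\ge2$ with $2(4^p-1)\ge d'+1$.

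Apply Theorem 4.1 to the subtrees in each band, and substitute the resulting formulas into one another. This gives a counter formula of height $3r$, whose size is at most $2^{(\log n)^{2d'+2}}$ for large $n$. Lemma B.1 computes it with $3r+1\le l$ layers.

For part 2, Lemma D.1(a) gives quasi-polynomial circuits of depth $O(l4^p)$ for $\mathsf{Tree}_d$. By Håstad's bound this depth is at least $d$, so $4^p=\Omega(d/l)$.

To bound $c$, let $k=\lfloor\log m\rfloor$. The parity of $k$ bits is the NOR of the indicators of its $2^{k-1}$ rejected patterns, and each indicator is a NOR of $k$ literals. The same holds for its negation.

Iterate this construction $\lfloor d/2\rfloor$ times, adding a negation at the top if $d$ is odd. Repeat children to make every fan-in exactly $m$. This expresses the parity of $k^{\lfloor d/2\rfloor}$ bits as $\mathsf{Tree}_d$ applied to literals.

By Lemma D.1(b), this parity has circuits with $\mathrm{MOD}_q$ gates of depth $\Delta=O(l)$ and size $2^{O((\log n)^c)}$. Since $k=\Theta(\log n)$, Smolensky's bound gives $c\ge\lfloor d/2\rfloor/(2\Delta)=\Omega(d/l)$. ∎
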